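\documentclass[reqno]{amsart}
\usepackage[margin=1.2in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\theoremstyle{definition}
\newtheorem{assumption}{Assumption}
\newtheorem{definition}{Definition}
\newtheorem{example}{Example}
\theoremstyle{remark}
\newtheorem{remark}{Remark}[section]
\newcommand{\cH}{\mathcal H}
\newcommand{\cU}{\mathcal U}
\newcommand{\cS}{\mathcal S}
\newcommand{\mm}{\mathsf m}
\newcommand{\Id}{\mathrm{Id}}
\newcommand{\eps}{\varepsilon}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\renewcommand{\Re}{\operatorname{Re}}
\renewcommand{\Im}{\operatorname{Im}}

\begin{document}

\title[Sharp limits on time scaling]{Sharp limits on time scaling in second order splitting dynamics with closed loop distributions}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
We consider the second order forward--backward dynamics of Si, Ennaji and Fadili for monotone inclusions with decision-dependent distributions, and ask what can be gained by choosing the time scaling $\lambda(t)$ freely. Fix the step size, the viscous damping $\alpha/t$ with $\alpha>1$, and the Hessian-type damping $\omega\ge0$. Call $\lambda$ stable if it amplifies the initial error by a bounded factor, uniformly over their uniformly monotone class. We prove that every stable $\lambda$ satisfies $\int^t r\,dr/\lambda(r)\le(C+o(1))\log t$, and we find the best $C$. We then determine the best worst-case rates among stable scalings, with exact constants. They are $(\log t)^{-1/2}$ for the residual, and $(\log t)^{-1/p}$ for the distance when the modulus exceeds the critical quadratic by $kr^{2+p}$. Under strong monotonicity we find the optimal exponent among all scalings if $\omega=0$, and among those tending to infinity if $\omega>0$. Our examples also show that the two convergence theorems of that paper do not hold as stated.
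\end{abstract}

\maketitle

\section{Introduction}

\subsection{Context and motivation}
In performative prediction \cite{Perdomo}, the law $\mm_x$ of the data reacts to the decision $x$. The equilibria of such a loop solve
\begin{equation}\tag{MI}\label{eq:MI}
0\in A(\bar x)+B_{\mm_{\bar x}}(\bar x),\qquad B_{\mm}(x):=\mathbb E_{\xi\sim\mm}[B(x,\xi)],
\end{equation}
in a real Hilbert space $\cH$, with $A$ maximally monotone and $B(\cdot,\xi)$ cocoercive. Si, Ennaji and Fadili \cite{SEF} approach \eqref{eq:MI} through an inertial equation whose force is the forward--backward residual divided by a function $\lambda(t)$. Earlier work takes $\lambda$ quadratic. In \cite{SEF} it is cubic under uniform monotonicity and constant under strong monotonicity.

This raises two questions. Which functions $\lambda$ can be used, and how fast is the best one? Comparing power laws does not answer them, since $\lambda$ could oscillate, or apply the force in short bursts and rely on the Hessian-type damping to absorb them.

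\subsection{Presentation of the problem}
For a step size $\gamma>0$, let $J_{\gamma A}=(\Id+\gamma A)^{-1}$ and $S(x):=J_{\gamma A}(x-\gamma B_{\mm_x}(x))$. A \emph{schedule} is any positive, locally absolutely continuous function $\lambda$ on $[t_0,\infty)$. The dynamics are
\begin{equation}\tag{split-DIN}\label{eq:DIN}
\ddot x(t)+\nu(t)\dot x(t)+T(t)+\omega\dot T(t)=0,\qquad T(t):=\frac{x(t)-S(x(t))}{\lambda(t)}.
\end{equation}
We consider two damping profiles:
\begin{itemize}
\item[(V)] $\nu(t)=\alpha/t$, with $\alpha>1$, $\omega\ge0$ and $t_0>2\alpha\omega$;
\item[(C)] $\nu>0$ constant, with $\omega=0$.
\end{itemize}
Profile (C) is used only in Section~\ref{sec:SM}. We say that a trajectory \emph{starts at rest} if its initial momentum $\dot x(t_0)+\omega T(t_0)$ vanishes.

Let $\cU$ be the uniformly monotone class of \cite{SEF}, recalled in Section~\ref{sec:ass}. It involves a cocoercivity constant $\theta$, Lipschitz constants $\beta,\tau$, and an arbitrary modulus $\phi(r)>\beta\tau r^2$.

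\begin{definition}
A schedule is \emph{stable} if there is $M\ge1$ such that $\|x(t)-\bar x\|\le M\|x(t_0)-\bar x\|$ for all $t\ge t_0$, all problems in $\cU$, and all trajectories starting at rest.
\end{definition}

This is the kind of bound delivered by a Lyapunov argument that does not depend on $\phi$. It requires nothing of the velocity.

\subsection{Contributions and related works}

\paragraph{\textbf{Related works.}}
\textit{Decision-dependent distributions.} Continuous dynamics for \eqref{eq:MI} go back to \cite{EFA}. For \eqref{eq:DIN}, Theorem 2 of \cite{SEF} asserts strong convergence for a cubic schedule, and Theorem 3 there asserts exponential convergence for a Polyak-type damping. Remarks~\ref{rem:cubic} and~\ref{rem:polyak} give counterexamples to both. We use only the existence result of that paper, which is unaffected.

\textit{Inertial dynamics and operator splitting.} For a cocoercive operator and constant coefficients, Attouch and Maing\'e \cite{AM} found the damping threshold and proved it sharp. Quadratic schedules with vanishing damping were introduced in \cite{AP}, where their critical role is shown on a rotation, and were combined with Hessian-type damping in \cite{AL}. Bo\c t and Hulett \cite{BH} introduced the splitting equation. Without decision dependence, they proved weak convergence for $\lambda(t)=\lambda t^2$, $\lambda>2/(\alpha-1)^2$. Marcavillaca and Rold\'an \cite{MR} recently obtained rates under metric subregularity for Yosida dynamics with power-law parameters. These works give sufficient conditions, or test sharpness within a parametric family. Lower bounds for arbitrary schedules are known for the discrete heavy-ball method in convex minimization \cite{MZ}, a different setting.

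We borrow several tools. Testing on rotations comes from \cite{AM,AP}, and the logarithmic change of time is used in \cite{ABHN}. The energy in our upper bounds is that of \cite{BH}. The constant $\sigma$ below is an instance of the composition rule for averaged maps, whose tightness is shown in \cite{HRY}. Lemma~\ref{lem:flow} is a continuous analogue of the bound of Gu and Yang \cite{GY}.

\smallskip
\paragraph{\textbf{Contributions.}}
Fix $\gamma\in(0,2\theta)$ and set
\begin{equation}\label{eq:sigma}
\sigma:=\frac{1+\gamma\beta\tau}{2+\gamma\beta\tau-\gamma/(2\theta)}\in\Big(\frac12,1\Big),\qquad
\lambda_*(t):=\frac{2\sigma\,t(t-\omega)}{(\alpha-1)^2}.
\end{equation}
Our main result, Theorem~\ref{thm:budget}, states that under (V) every stable schedule satisfies
\begin{equation}\label{eq:budget}
\limsup_{t\to\infty}\frac1{\log t}\int_{t_0}^t\frac{r\,dr}{\lambda(r)}\le\frac{(\alpha-1)^2}{2\sigma},
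\end{equation}
and that $\lambda_*$ is stable and gives equality. The constant depends on neither $M$ nor $\omega$. Theorems~\ref{thm:dist} and~\ref{thm:res} then give the exact best asymptotics of the distance and of the residual among stable schedules. Theorem~\ref{thm:SM} gives the optimal exponent under strong monotonicity. It does not need stability, but for $\omega>0$ it assumes $\lambda(t)\to\infty$, and some such restriction is necessary.

The lower bounds rest on an indefinite quadratic form whose evolution, on a suitable planar problem with $\omega=0$, does not involve the schedule. A nonlinear scalar problem controls the terms due to $\omega$. The bounds are specific to \eqref{eq:DIN}: the first order flow $\dot x=S(x)-x$ already has residual $O(t^{-1/2})$.

\smallskip
\paragraph{\textbf{Organization of the paper.}}
Section~\ref{sec:prelim} normalizes the equation and introduces the test problems. Section~\ref{sec:stable} proves \eqref{eq:budget}. Sections~\ref{sec:UM} and~\ref{sec:SM} treat uniform and strong monotonicity. Table~\ref{tab} lists the rates.

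\begin{table}[ht]
\centering\small
\caption{Optimal rates under (V). The constants $q,h$ are defined in Section~\ref{sec:SM}.}\label{tab}
\renewcommand{\arraystretch}{1.5}
\begin{tabular}{@{}lccc@{}}
\toprule
Modulus $\phi(r)$ & $\beta\tau r^2+kr^{2+p}$ & arbitrary, $>\beta\tau r^2$ & $\mu r^2$, $\mu>\beta\tau$\\
\midrule
Quantity & $\|x-\bar x\|$ & $\|x-S(x)\|$ & $\|x-\bar x\|$\\
Competing schedules & stable & stable & all ($\lambda\to\infty$ if $\omega>0$)\\
Optimal schedule & $\lambda_*$ & $2\lambda_*$ & $\lambda_*/(h\sigma)$\\
Worst-case rate & $\big(\frac{2\sigma(1+\gamma\beta\tau)}{pk\gamma(\alpha-1)\log t}\big)^{1/p}$ & $\big(\frac{8\sigma^2}{e(\alpha-1)\log t}\big)^{1/2}$ & $O(t^{-(\alpha-1)(1-q)/2})$\\
\bottomrule
\end{tabular}
\end{table}

\section{Notation and preliminary results}\label{sec:prelim}

\subsection{Standing assumptions}\label{sec:ass}
The numbers $\theta,\beta,\tau>0$ and $\gamma\in(0,2\theta)$ are fixed. We write
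\[
\ell:=\beta\tau,\qquad c:=1-\frac{\gamma}{2\theta},\qquad d:=\frac{\gamma}{2\theta}+\gamma\ell,
\]
so that $c+d=1+\gamma\ell$ and $1/\sigma=1+c/(c+d)$.

\begin{assumption}\label{as:1}
The map $B(\cdot,\xi)$ is $\theta$-cocoercive, and $B(x,\cdot)$ is $\beta$-Lipschitz on a Polish metric space $\Xi$. The measures $\mm_x$ have finite first moments, and $\mathbb W_1(\mm_x,\mm_y)\le\tau\|x-y\|$.
\end{assumption}

\begin{assumption}\label{as:2}
The operator $A$ is maximally monotone, and $\ip{x-y}{u-v}\ge\phi(\|x-y\|)$ for $u\in Ax$, $v\in Ay$. Here $\phi$ is continuous, $\phi(0)=0$, $\phi(r)/r$ is nondecreasing, and $\phi(r)>\ell r^2$ for $r>0$.
\end{assumption}

The class $\cU$ consists of all problems, on all spaces, satisfying both assumptions. We write $\cU_\phi$ when $\phi$ is prescribed, and $\cS_\mu$ when $\phi(r)=\mu r^2$ with $\mu>\ell$. Every problem in $\cU$ has a unique equilibrium $\bar x=S(\bar x)$ \cite[Proposition 1]{SEF}. In the proofs we translate it to $0$. Put
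\[
f:=\frac{\Id-S}{\sigma},\qquad \Phi(r):=\frac{\gamma\,(\phi(r)-\ell r^2)}{\sigma(1+\gamma\ell)}.
\]

\begin{lemma}\label{lem:basic}
For a problem in $\cU_\phi$, let $u=x_1-x_2$ and $w=S(x_1)-S(x_2)$. Then
\begin{gather}
\|w\|^2+\gamma\phi(\|w\|)\le c\ip uw+d\|u\|\|w\|,\label{eq:pair}\\
\ip{f(x_1)-f(x_2)}u\ge\tfrac12\|f(x_1)-f(x_2)\|^2+\Phi(\|w\|).\label{eq:coco}
\end{gather}
In particular, $S$ and $\Id-f$ are nonexpansive.
\end{lemma}

\begin{proof}
By Jensen's inequality $B_{\mm_{x_1}}$ is $\theta$-cocoercive, so $\Id-2\theta B_{\mm_{x_1}}$ is nonexpansive. Kantorovich--Rubinstein duality gives $\|B_{\mm_{x_1}}(x_2)-B_{\mm_{x_2}}(x_2)\|\le\ell\|u\|$. Hence the two arguments of $J_{\gamma A}$ differ by $cu$ plus a vector of norm at most $d\|u\|$, and Assumption~\ref{as:2} gives \eqref{eq:pair}. The right side of \eqref{eq:pair} is at most $\frac{c+d}2(\|u\|^2+\|w\|^2)-\frac c2\|u-w\|^2$. Therefore
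\[
\|w\|^2+(1/\sigma-1)\|u-w\|^2+2\sigma\Phi(\|w\|)\le\|u\|^2,
\]
which is \eqref{eq:coco}.
\end{proof}

\subsection{Reformulation in logarithmic time}
Under (V), set
\[
s=(\alpha-1)\log\frac t{t_0},\quad v=\frac{t(\dot x+\omega T)}{\alpha-1},\quad
a=\frac{\sigma t(t-\omega)}{(\alpha-1)^2\lambda(t)},\quad \eps=\frac{(\alpha-1)\omega}{t-\omega}.
\]
Under (C), set $s=\nu(t-t_0)$, $v=\dot x/\nu$, $a=\sigma/(\nu^2\lambda)$ and $\eps=0$. We regard these as functions of $s$, and a prime denotes $d/ds$. With $y:=x+v$, direct substitution turns \eqref{eq:DIN} into
\begin{equation}\label{eq:sys}
x'=v-\eps af(x),\qquad v'=-v-(1-\eps)af(x),\qquad y'=-af(x).
\end{equation}
Since $f$ is Lipschitz, solutions are global and unique. Starting at rest means $v(0)=0$. Under (V), $\eps$ is nonincreasing and $0\le\eps(s)\le\frac12e^{-s/(\alpha-1)}$. Moreover,
\[
G(s):=\int_0^sa=\frac{\sigma}{\alpha-1}\int_{t_0}^t\frac{r-\omega}{\lambda(r)}\,dr.
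\]
Thus \eqref{eq:budget} reads $\limsup G(s)/s\le1/2$, and $\lambda_*$ corresponds to $a\equiv1/2$.

\subsection{Test problems}

\begin{example}[The plane]\label{ex:rot}
Let $\cH=\Xi=\mathbb C$, viewed as a real Hilbert space. Let $\mu\ge\ell$, and let $\psi\in(0,\pi)$ satisfy $d+c\cos\psi>0$. Define $B$, $\mm$ and the complex multiplier $A$ by
\[
B(x,\xi)=\frac{1-e^{-i\psi}}{2\theta}x-\beta\xi,\qquad \mm_x=\delta_{\tau e^{-i\psi}x},\qquad
1+\gamma A=(1+\gamma\mu)\frac{d+ce^{i\psi}}{d+c\cos\psi}.
\]
Assumption~\ref{as:1} holds, $\Re A=\mu$ and $\Im A>0$. The forward step multiplies by $c+de^{-i\psi}$, so
\[
S(x)=\rho(\psi)e^{-i\psi}x,\qquad \rho(\psi):=\frac{(d+c\cos\psi)_+}{1+\gamma\mu}.
\]
For $\mu=\ell$ and $\psi\to0$, the imaginary and real parts of $1-\rho e^{-i\psi}$ are equivalent to $\psi$ and $\psi^2/(2\sigma)$. Hence, for every small $\eta>0$, there is such a problem with
\begin{equation}\label{eq:slow}
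f(x)=zx,\qquad z=\eta(\kappa+i),\qquad \kappa\sim\eta/2\quad(\eta\to0).
\end{equation}
\end{example}

\begin{example}[The line]\label{ex:line}
Let $\cH=\Xi=\mathbb R$, $B(x,\xi)=-\beta\xi$, $\mm_x=\delta_{\tau x}$ and $A=\ell\,\Id+A_0$, where $A_0$ is maximally monotone and $0\in A_0(0)$. Then $S$ is the resolvent of $\gamma A_0/(1+\gamma\ell)$. Every nondecreasing $1$-Lipschitz map $S$ with $S(0)=0$ arises in this way. For a trajectory starting at rest, \eqref{eq:sys} shows that, as long as $f(x)\ge0$,
\begin{equation}\label{eq:order}
v\le0,\qquad y\le x,\qquad x\text{ and }y\text{ are nonincreasing}.
\end{equation}
\end{example}

Some of these problems are \emph{borderline}: $A$ is only $\ell$-strongly monotone. Replacing $A$ by $A+\delta\,\Id$ gives a problem in $\cU$ with equilibrium $0$, and changes $S(x)$ by at most $\gamma\delta|x|$. As $\delta\to0$, the trajectories converge on compact intervals. So every bound on the trajectory or its residual that is uniform over $\cU$, including stability, holds for the borderline problems with $\bar x=0$.

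\section{A Sharp Bound for Stable Schedules}\label{sec:stable}

In this section and the next we assume (V).

\subsection{Preparatory results}
The first lemma is algebraic and also holds under (C).

\begin{lemma}[An indefinite form]\label{lem:Q}
Let $(x,v)$ solve \eqref{eq:sys} in $\mathbb C$ with $f(x)=zx$, where $z$ may depend on $s$. For $\chi\in(0,\pi/2)$, put $q=\sin\chi$, $\kappa=\cot\chi$, $\zeta=\frac12(1-q+i\cos\chi)$ and
\[
n=|x|^2,\qquad L=\ip{iv}x,\qquad Q=n+2\ip vx+2\kappa L,\qquad w=v+\zeta x.
\]
Then $2|\zeta|^2=1-q$ and
\begin{equation}\label{eq:Q}
Q'+(1-q)Q=2|w|^2+2(1-\eps)a(\kappa\Im z-\Re z)\,n+\varrho,
\end{equation}
where $|\varrho|\le2\eps a|z|(n+|x||v|/q)$.
\end{lemma}

\begin{proof}
Write $Q=n+2\ip{(1+i\kappa)v}x$ and differentiate. The term $-\eps azx$ in $x'$ produces $\varrho$, since $|1+i\kappa|=1/q$. The term $-(1-\eps)azx$ in $v'$ produces the middle term of \eqref{eq:Q}. The remaining terms sum to $2|v|^2-2\kappa L$. Adding $(1-q)Q$ to this sum gives
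\[
2|v|^2+2(1-q)\ip vx-2L\cos\chi+(1-q)n=2|v+\zeta x|^2.\qedhere
\]
\end{proof}

For $\chi=\arg z$, the schedule appears in \eqref{eq:Q} only through $\varrho$. To control $\varrho$ we first exclude violent bursts, using a force that pushes the trajectory and then releases it.

\begin{lemma}[Doubling]\label{lem:doubling}
If $\lambda$ is stable, there is $C_0$ such that $1+G(s+2)\le C_0(1+G(s))$ for all large $s$.
\end{lemma}

\begin{proof}
Let $b=1/(8+8M)$ and fix $s$ with $\eps(s)\le b$. Take Example~\ref{ex:line} with $f(x)=\eta x_+$, where $\eta=1/(2+2G(s))$, and start at rest from $1$. Then \eqref{eq:order} holds at all times.

Since $x'\le y-x$, we have $\lim x\le\lim y$. Stability therefore forces $y\ge-M$ throughout. It follows that $|v|\le1+M$ and $\int_0^\infty af(x)\le1+M$.

Now $x(s)\ge y(s)\ge1-\eta G(s)\ge\frac12$. By the equation for $x'$, we get $x\ge\frac12-2b(1+M)=\frac14$ on $[s,s+b]$. Hence
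\[
G(s+b)-G(s)\le4(1+M)/\eta=8(1+M)(1+G(s)).
\]
Iterate this inequality $\lceil2/b\rceil$ times.
\end{proof}

\begin{lemma}[Slow rotations]\label{lem:slow}
Let $\lambda$ be stable. Consider a sequence of pairs $(\eta,N)$ of positive numbers along which
\begin{equation}\label{eq:regime}
\eta\to0,\qquad N\to\infty,\qquad \eta^2N\to u\in[0,\infty),\qquad \eta\int_0^{N+2}\eps a(1+\eta G)\to0.
\end{equation}
Let $x$ start at rest from $1$ in the problem \eqref{eq:slow}. Then, along the sequence:
\begin{enumerate}
\item[(i)] $\liminf|x(N)|^2\ge e^{-u/8}$;
\item[(ii)] $\limsup\eta\,(G(N)-G(N-1))\le C(M,u)$, a constant depending only on $M$ and $u$;
\item[(iii)] if $u>0$, then $\displaystyle\limsup\frac{G(N)}N\le\frac14+\Big(\frac1{16}+\frac{\log(3M^2)}{2u}\Big)^{1/2}$.
\end{enumerate}
\end{lemma}

\begin{proof}
\textbf{Reduction.} Apply Lemma~\ref{lem:Q} with $\chi=\arg z$. Then $\delta:=1-q\sim\eta^2/8$ and $|\zeta|\sim\eta/4$. Stability gives $|x|\le M$, and hence $|v|\le M|z|G$. Denote by $\mathsf e$ any function whose $L^1(0,N+2)$ norm tends to $0$. By \eqref{eq:regime}, $\eps a|z|(1+|v|)$ is such a function. Set
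\[
I(s)=1+2\int_0^se^{\delta r}|w(r)|^2dr,\qquad W(s)=e^{-\delta s}I(s).
\]
By \eqref{eq:Q}, $Q=W+o(1)$ uniformly on $[0,N+2]$. From \eqref{eq:sys} we obtain $n'=2\ip vx+\mathsf e$ and
\begin{align}
n'+n&=W-2\kappa L+o(1)+\mathsf e,\label{eq:n}\\
L'+L&=\eta an+\mathsf e.\label{eq:L}
\end{align}

\textbf{A bound on $I$.} Multiply \eqref{eq:n} by $b(s)=N+2-s$ and integrate over $[N+1,N+2]$. On this interval, integration by parts gives
\[
\int b\,(n'+n)\le\tfrac32M^2,\qquad
\int bW\ge e^{-\delta(N+2)}\Big(\tfrac12I(N+1)+\int b^2|w|^2\Big).
\]
Since $|L|\le M|w|+M^2|\zeta|$, we also have $2\kappa\int b|L|\le\kappa M\int b^2|w|^2+o(1)$. This term can be absorbed because $\kappa\to0$. We obtain
\begin{equation}\label{eq:I}
I(N+1)\le3M^2e^{u/8}+o(1).
\end{equation}
Consequently, far enough along the sequence,
\begin{equation}\label{eq:v}
\int_0^{N+1}|v|^2\le I(N+1)+\delta M^2(N+1)\le C_1,
\end{equation}
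where $C_1$ depends only on $M$ and $u$. Choose $N_1\in[N,N+1]$ with $|v(N_1)|^2\le C_1$.

\textbf{Proof of (i) and (ii).} By \eqref{eq:v}, $\kappa\int_0^se^{r-s}|L|\,dr=o(1)$ uniformly on $[0,N+1]$. Solving \eqref{eq:n} gives, on that interval,
\[
n(s)=e^{-s}+\int_0^se^{r-s}W(r)\,dr+o(1)\ge e^{-u/8}-o(1).
\]
This proves (i). Solving \eqref{eq:L} gives
\[
M\sqrt{C_1}\ge L(N_1)\ge e^{-2}\big(e^{-u/8}-o(1)\big)\,\eta\,(G(N)-G(N-1))-o(1),
\]
which proves (ii).

\textbf{Proof of (iii).} On $[0,N+1]$ the function $n$ is bounded away from $0$, and \eqref{eq:L} reads
\[
\eta a=(L/n)'+L/n+Ln'/n^2+\mathsf e.
\]
Here $|Ln'|\le2M^2|v|^2+\mathsf e$ and $|L|/n\le|\zeta|+|w|/\sqrt n$. Integrating up to $N_1$, and using \eqref{eq:v} and the Cauchy--Schwarz inequality, we find
\[
\eta G(N)\le|\zeta|N+\Big(\int_0^{N+1}\frac{|w|^2}W\Big)^{1/2}\Big(\int_0^{N+1}\frac Wn\Big)^{1/2}+O(1).
\]
The first integral equals $\frac12\log I(N+1)$, which by \eqref{eq:I} is at most $\frac u{16}+\frac12\log(3M^2)+o(1)$. Dividing \eqref{eq:n} by $n$ and integrating shows that the second is $N+o(N)$. It remains to divide by $\eta N\sim\sqrt{uN}$.
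\end{proof}

\subsection{The logarithmic bound}

\begin{theorem}\label{thm:budget}
Assume \textup{(V)}. Every stable schedule satisfies \eqref{eq:budget}, as well as
\begin{equation}\label{eq:extra}
G(s)-G(s-1)=O(\sqrt s),\qquad \int_0^\infty\eps a(1+G)<\infty.
\end{equation}
The schedule $\lambda_*$ is stable with $M=\sqrt2$ and gives equality in \eqref{eq:budget}.
\end{theorem}

\begin{proof}
\textbf{A rough bound.} Let $b=1/(4(\alpha-1))$, and suppose that $e^{-bs}G(s)$ is unbounded. Then there are times $N\to\infty$ at which this function is at least $1$ and attains its maximum over $[0,N]$. At these times,
\[
G(N)-G(N-1)\ge(1-e^{-b})G(N).
\]
Fix $K>0$ and put $\eta=K/G(N)$. Then $\eta^2N\to0$, and Lemma~\ref{lem:doubling} gives $\eta G(N+2)\le2C_0K$. For any fixed $r$,
\[
\eta\int_0^{N+2}\eps a\le\eta G(r)+2C_0K\eps(r).
\]
Letting $N\to\infty$ and then $r\to\infty$, we see that \eqref{eq:regime} holds with $u=0$. Lemma~\ref{lem:slow}(ii) yields $(1-e^{-b})K\le C(M,0)$. This is false for large $K$, so $G(s)=O(e^{bs})$.

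\textbf{The sharp bound.} Since $\eps(s)\le e^{-4bs}$, summing over unit intervals proves the second part of \eqref{eq:extra}. Hence \eqref{eq:regime} holds for every $u>0$ and every sequence $N\to\infty$, with $\eta=\sqrt{u/N}$. Lemma~\ref{lem:slow}(ii) gives the first part of \eqref{eq:extra}. Letting $u\to\infty$ in Lemma~\ref{lem:slow}(iii) gives $\limsup G(s)/s\le1/2$.

\textbf{Attainment.} Let $a\equiv1/2$ and $E:=\|y\|^2+\|v\|^2$, and write $f$ for $f(x)$. By \eqref{eq:sys},
\begin{equation}\label{eq:E0}
E'=-\ip fx-(2-\eps)\ip fv-2\|v\|^2.
\end{equation}
We have $\frac12\|f\|^2+(2-\eps)\ip fv+2\|v\|^2\ge\frac12(1-\frac\eps2)\|f+2v\|^2$. Together with \eqref{eq:coco}, this gives
\begin{equation}\label{eq:E}
E'\le-\tfrac14\|f+2v\|^2-\Phi(\|S(x)\|).
\end{equation}
Thus $\|x\|^2\le2E\le2\|x(0)\|^2$ for a trajectory starting at rest.
\end{proof}

\begin{remark}
The proof of \eqref{eq:budget} uses only positively homogeneous borderline problems in dimensions one and two. If \eqref{eq:budget} fails, we can thus choose such problems with amplification at least $4^j$, $j\ge1$. Their Hilbert sum, started at rest from $(2^{-j})_j$, is a single borderline problem with an unbounded trajectory.
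\end{remark}

\section{Optimal Rates under Uniform Monotonicity}\label{sec:UM}

Consider trajectories starting at rest with $\|x(t_0)-\bar x\|\le1$. Let $\mathcal D_\lambda(t)$ be the supremum of $\|x(t)-\bar x\|$ over these trajectories and over $\cU_\phi$. Let $\mathcal R_\lambda(t)$ be the supremum of $\|x(t)-S(x(t))\|$ over these trajectories and over $\cU$.

\begin{theorem}\label{thm:dist}
Assume \textup{(V)}.
\begin{enumerate}
\item[(i)] \textup{(Strong convergence).} For $\lambda=\lambda_*$ and any problem in $\cU$, every trajectory converges strongly to $\bar x$.
\item[(ii)] \textup{(Optimal rate).} Let $\phi(r)=\ell r^2+kr^{2+p}$ with $k,p>0$. Every stable schedule satisfies
\[
\liminf_{t\to\infty}\mathcal D_\lambda(t)^p\log t\ge\frac{2\sigma(1+\gamma\ell)}{pk\gamma(\alpha-1)}.
\]
For $\lambda=\lambda_*$ the limit exists and equality holds.
\end{enumerate}
\end{theorem}

\begin{proof}
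In (ii) we have $\Phi(r)=Kr^{2+p}$ with $K=\gamma k/(\sigma(1+\gamma\ell))$, and the claimed constant for $s\mathcal D_\lambda^p$ is $2/(pK)$.

\textbf{Lower bound.} In Example~\ref{ex:line}, let $A_0(x)$ be $kx^{1+p}$ plus the normal cone to $[0,\infty)$ at $x$. Since $x^{1+p}$ is superadditive, this problem lies in $\cU_\phi$. For $x\ge0$ we have $0\le f(x)=KS(x)^{1+p}\le Kx^{1+p}$.

Fix $b>0$ and a large horizon $N$, and start at rest from $x_0=(b/N)^{1/p}$. While $x>0$, the ratio $g=-v/x\ge0$ satisfies
\[
g'=-g+g^2+(1-\eps+\eps g)\,af(x)/x.
\]
While moreover $g\le\frac12$, we get $g'\le-\frac12g+Kx_0^pa$ and $(\log x)'\ge-\frac12-Kx_0^pa$. By \eqref{eq:extra}, the first inequality gives $g=O(x_0^p\sqrt N)=o(1)$ up to time $N$. The second keeps $x$ positive. So both conditions persist on $[0,N]$, and there
\[
(y^{-p})'\le pKa\,(1-g)^{-1-p}.
\]
Theorem~\ref{thm:budget} yields $x(N)^{-p}\le y(N)^{-p}\le N/b+(pK/2+o(1))N$. Let $N\to\infty$ and then $b\to\infty$.

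\textbf{An alternative for the energy.} From now on $a\equiv1/2$. We claim that, for each $\delta\in(0,1)$, there are $\Lambda,\eta,s_1>0$, independent of the problem and the trajectory, such that for $s\ge s_1$
\begin{equation}\label{eq:alt}
E(s+\Lambda)\le(1-\eta)E(s)\qquad\text{or}\qquad\frac1\Lambda\int_s^{s+\Lambda}\|S(x)\|\ge(1-\delta)\sqrt{E(s)}.
\end{equation}
Suppose the first inequality fails, and divide all vectors by $\sqrt{E(s)}$. On $[s,s+\Lambda]$ we then have $\|x\|\le\sqrt2$ and $\|f\|\le2\sqrt2$. By \eqref{eq:E}, also $\int\|f+2v\|\le2\sqrt{\eta\Lambda}$. The equation $x'=v-\frac\eps2f$ bounds the mean of $v$, and $v'=-\frac12(f+2v)+\frac\eps2f$ bounds its oscillation. Together they give
\[
\sup\|v\|\le3/\Lambda+\sqrt{\eta\Lambda}+2(\Lambda+1)\eps(s).
\]
Choose $\Lambda$ large, then $\eta$ small, then $s_1$ large. This makes $\sup\|v\|$ and the mean of $\|f\|$ as small as we wish. The claim follows from $\|S(x)\|\ge\|y\|-\|v\|-\|f\|$ and $\|y\|^2\ge1-\eta-\|v\|^2$.

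\textbf{Strong convergence.} If $E$ had a positive limit, the second inequality in \eqref{eq:alt} would hold for all large $s$. Since $S(x)$ is bounded and $\Phi$ is continuous and positive on $(0,\infty)$, this would give $\int^\infty\Phi(\|S(x)\|)=\infty$, contradicting \eqref{eq:E}. This proves (i).

\textbf{Upper bound.} Let $E_j=E(s_1+j\Lambda)\le1$. By \eqref{eq:E}, \eqref{eq:alt} and Jensen's inequality,
\[
E_{j+1}\le E_j-\min\big\{\eta E_j,\;K\Lambda(1-\delta)^{2+p}E_j^{1+p/2}\big\}.
\]
So $E_j\to0$ uniformly, and from a fixed index on the minimum is the second term. By convexity, $E_j^{-p/2}$ then increases by at least $\frac p2K\Lambda(1-\delta)^{2+p}$ at each step. As $\delta$ is arbitrary,
\[
\|y(s)\|\le\sqrt{E(s)}\le(1+o(1))(pKs/2)^{-1/p}
\]
uniformly. Finally, $\ip fx\ge0$ gives $\|x\|'\le\|y\|-\|x\|$, so $\|x(s)\|$ obeys the same asymptotic bound.
\end{proof}

For the residual, the optimum is reached with half as much force.

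\begin{theorem}\label{thm:res}
Assume \textup{(V)}. Every stable schedule satisfies
\[
\liminf_{t\to\infty}\mathcal R_\lambda(t)^2\log t\ge\frac{8\sigma^2}{e(\alpha-1)}.
\]
The schedule $2\lambda_*$ is stable, and for it the limit exists and equality holds.
\end{theorem}

\begin{proof}
\textbf{Lower bound.} By \eqref{eq:extra}, Lemma~\ref{lem:slow}(i) applies with $\eta^2=8/N$. It gives $|f(x(N))|^2\ge(8/e-o(1))/N$, as required.

\textbf{Upper bound.} Let $a\equiv1/4$ and $Z=(x,x+2v)\in\cH^2$. Define
\[
R(Z_1,Z_2)=(R_1,R_2):=(Z_1,Z_2)-(Z_2,Z_1-f(Z_1)).
\]
The map $\Id-R$ is nonexpansive, so $R$ is $\frac12$-cocoercive. Moreover, $f=R_1+R_2$, and \eqref{eq:sys} becomes $Z'=-\frac12R(Z)+\frac\eps4(-f,f)$. Hence
\[
(\|Z\|^2)'=-\ip RZ-\tfrac\eps2\ip f{R_1}\le-\big(\tfrac12-\tfrac\eps{\sqrt2}\big)\|R\|^2\le0.
\]
This proves stability, and $\|Z\|^2\le2$ when $\|x(0)\|\le1$.

Let $\widetilde Z'=-\frac12R(\widetilde Z)$, with $\widetilde Z=Z$ at time $\sqrt N$. Monotonicity of $R$ gives $\|Z(N)-\widetilde Z(N)\|\le\int_{\sqrt N}^\infty\eps=o(N^{-1/2})$. Applying Lemma~\ref{lem:flow} to $\widetilde Z$, with horizon $(N-\sqrt N)/2$, we conclude that
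\[
\|f(x(N))\|^2\le2\|R(Z(N))\|^2\le(8/e+o(1))/N
\]
uniformly over $\cU$.
\end{proof}

\begin{remark}[The cubic schedule]\label{rem:cubic}
If $\lambda(t)$ is a multiple of $t^3$, then $G(\infty)<\infty$. In Example~\ref{ex:line}, take $A=\mu\,\Id$ with $\mu>\ell$ so close to $\ell$ that $f(x)=\eta x$ with $\eta G(\infty)\le\frac12$. Starting at rest from $1$, \eqref{eq:order} gives $x\ge y\ge1-\eta G\ge\frac12$ forever, although $\bar x=0$. So the convergence asserted in \cite[Theorem 2]{SEF} fails. The proof there applies an auxiliary lemma to $2t^2g+t^3\dot g$, whereas the derivative of $t^3g$ is $3t^2g+t^3\dot g$. Theorem~\ref{thm:dist}(i) restores convergence with the schedule $\lambda_*$.
\end{remark}

\section{The Optimal Exponent under Strong Monotonicity}\label{sec:SM}

Fix $\mu>\ell$, and let $\rho(\psi)<1$ be as in Example~\ref{ex:rot}. Among the points $1-\rho(\psi)e^{-i\psi}$ with $0\le\psi\le\pi$, choose one, $z_*$, of largest argument. Set
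\[
\chi:=\arg z_*\in(0,\pi/2),\qquad q:=\sin\chi,\qquad h:=\Re z_*/|z_*|^2.
\]

\begin{lemma}\label{lem:q}
For every problem in $\cS_\mu$, the map $\Id-h(\Id-S)$ is $q$-Lipschitz.
\end{lemma}

\begin{proof}
Let $u\ne0$ and $w$ be as in Lemma~\ref{lem:basic}. By \eqref{eq:pair}, the pair $(\ip uw,\|w\|^2)/\|u\|^2$ lies in the convex set
\[
\mathcal K=\{(X,Y):X^2\le Y,\ (1+\gamma\mu)Y\le cX+d\sqrt Y\}.
\]
Put $U=1-X$ and $V=1-2X+Y$. We must show that $1-2hU+h^2V\le q^2$ on $\mathcal K$.

Each point of $\mathcal K$ has the form $(r\cos\psi,r^2)$ with $0\le r\le\rho(\psi)$ and $\psi\in[0,\pi]$. Then $z=1-re^{-i\psi}$ satisfies $U=\Re z$, $V=|z|^2$ and $0\le\arg z\le\chi$. Hence $U^2-V\cos^2\chi\ge0$ on $\mathcal K$, with equality at the point $(U_*,V_*)$ given by $z_*$. The first order condition at this minimum reads
\[
V\cos^2\chi\le2U_*U-U_*^2.
\]
Dividing by $V_*$ gives $h^2V-2hU\le-\cos^2\chi$, as required.
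\end{proof}

Since $|1-h_1z_*|\ge q$ for all real $h_1$, the number $q$ is the best contraction factor of the relaxed forward--backward iteration on $\cS_\mu$. It also determines the best exponent of the dynamics.

\begin{theorem}\label{thm:SM}
Assume \textup{(V)} or \textup{(C)}, so that $s=(\alpha-1)\log(t/t_0)$ or $s=\nu(t-t_0)$, respectively.
\begin{enumerate}
\item[(i)] \textup{(Upper bound).} Take $\lambda=\lambda_*/(h\sigma)$ under \textup{(V)}, and $\lambda=2/(h\nu^2)$ under \textup{(C)}. For every problem in $\cS_\mu$, every trajectory satisfies $\|x-\bar x\|=O(e^{-(1-q)s/2})$.
\item[(ii)] \textup{(Lower bound).} There is one linear planar problem in $\cS_\mu$ with the following properties, for every schedule. If $\omega=0$, every trajectory starting at rest satisfies
\[
\|x-\bar x\|\ge\tfrac q5\,e^{-(1-q)s/2}\,\|x(t_0)-\bar x\|
\]
somewhere in each unit interval of $s$. If $\omega>0$ and $\lambda(t)\to\infty$, then for each $r>(1-q)/2$ some trajectory has $\|x-\bar x\|\ne O(e^{-rs})$.
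\end{enumerate}
Part \textup{(ii)} remains true for any variable step size $\gamma(t)\in(0,\gamma]$.
\end{theorem}

\begin{proof}
\textbf{Upper bound.} Here $af=\frac12g$ with $g=h(x-S(x))$, so \eqref{eq:E0} holds with $g$ in place of $f$. It can be rewritten as
\[
E'=-E+\ip{x-g}{x+2v}+\eps\ip gv.
\]
We have $2E=\|x\|^2+\|x+2v\|^2$, and $\|x-g\|\le q\|x\|$ by Lemma~\ref{lem:q}. Thus $E'\le-(1-q-3\eps)E$. Since $\eps$ is integrable, (i) follows.

\textbf{A differential inequality.} Take the problem of Example~\ref{ex:rot} with $\Id-S=z_*$. For the step $\gamma(t)$, we get \eqref{eq:sys} with $f(x)=zx$, where
\[
z=\frac{z_*}\sigma\cdot\frac{\gamma(t)}\gamma\cdot\frac{1+\gamma A}{1+\gamma(t)A}.
\]
Since $\Re A,\Im A>0$, the function $z$ is bounded and $\chi\le\arg z<\chi+\pi/2$. Apply Lemma~\ref{lem:Q} with an angle $\chi_1\in(0,\chi]$, and put $q_1=\sin\chi_1$. Then
\[
\kappa\Im z-\Re z=|z|\sin(\arg z-\chi_1)/q_1\ge c_1|z|,
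\]
with a constant $c_1\ge0$ that is positive if $\chi_1<\chi$. We claim that, from some time $s_1$ on,
\begin{equation}\label{eq:ineq}
Q'+(1-q_1)Q\ge|w|^2.
\end{equation}
If $\omega=0$, then $\varrho=0$, and we take $\chi_1=\chi$ and $s_1=0$. If $\omega>0$, take any $\chi_1<\chi$. Young's inequality gives
\[
|\varrho|\le|w|^2+C(\eps+\eps^2a)\,a|z|n,\qquad \eps^2a=\frac{\sigma\omega^2t}{(t-\omega)\lambda(t)}\to0.
\]
The middle term of \eqref{eq:Q} therefore absorbs the last term for large $s$, and \eqref{eq:ineq} follows.

\textbf{Lower bound on the position.} Take the solution with $(x,v)=(1,0)$ at $s_1$. Put $P=e^{(1-q_1)(s-s_1)/2}$ and $I=P^2Q$. By \eqref{eq:ineq}, $I\ge1$ and $I'\ge P^2|w|^2$. The definition of $Q$ gives $Q\le(3|x|^2+2|x||w|)/q_1$.

Suppose that $P|x|\le q_1/5$ throughout a unit interval after $s_1$. There we have $I\le\frac12+\frac25P|w|$, so $P|w|\ge\frac54I$ and $(1/I)'\le-\frac{25}{16}$. This is impossible because $0<1/I\le1$. For $\omega=0$, assertion (ii) follows by complex linearity. For $\omega>0$, choose $\chi_1$ so that $(1-q_1)/2<r$.
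\end{proof}

\begin{remark}[A restriction is needed when $\omega>0$]
Under (V) with $\omega>0$, let $\lambda$ be constant and put $u=x-\omega(\dot x+\omega T)$. Then
\[
\frac12\frac d{dt}\big(\|x\|^2+\|u\|^2\big)=\frac{\|x\|^2-\|u\|^2}\omega-\omega\ip Tx+O(1/t)\big(\|x\|^2+\|u\|^2\big).
\]
By \eqref{eq:pair}, $\ip Tx\ge(1-\rho(0))\|x\|^2/\lambda$. So convergence on $\cS_\mu$ is exponential in $t$ if $\lambda<\omega^2(1-\rho(0))$. By Theorem~\ref{thm:budget}, such a schedule is not stable on $\cU$.
\end{remark}

\begin{remark}[The Polyak-type damping]\label{rem:polyak}
Theorem 3 of \cite{SEF} takes $\lambda$ constant and $\nu=2\sqrt{\tilde\mu}$, where $\tilde\mu=\gamma\mu/(\lambda(1+\gamma\mu))$. For $\omega=0$, it asserts exponential convergence whenever $\ell/\tilde\mu<\sqrt2\lambda/(8\gamma)$. This condition holds for $\gamma=\theta=1$, $\mu=1/20$, $\ell=1/200$ and any $\lambda$. With these values, Example~\ref{ex:rot} at $\psi=\pi/2$ gives
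\[
x''+x'+bx=0,\qquad b=\tfrac{21}4+\tfrac{101}{40}i.
\]
The characteristic root $-\frac12+\sqrt{1/4-b}$ has positive real part, because $(\Im b)^2>\Re b$. Some trajectories therefore diverge exponentially. In the proof given there, the interval from which the last Young parameter is chosen is empty for these data.
\end{remark}

\appendix
\section{The first order flow}

\begin{lemma}\label{lem:flow}
Let $R$ be $\frac12$-cocoercive with $R(0)=0$, and let $\dot Z=-R(Z)$. For every $N>0$,
\[
\|R(Z(N))\|^2\le\Big(\frac1{eN}+\frac2{N^2}\Big)\|Z(0)\|^2.
\]
\end{lemma}

\begin{proof}
Write $R=R(Z(t))$, $n=\|Z\|^2$, $k=\ip RZ$, $g=\|R\|^2$ and $b=1/N$. Cocoercivity gives $\dot n=-2k\le-g$ and, almost everywhere, $\dot g=-2\ip{\dot Z}{\dot R}\le-\|\dot R\|^2$. Since $\dot k=\ip{\dot R}Z-g$, we obtain $\dot g+2b\dot k\le b^2n-2bg$. On $[0,N]$, the function $V=t(g+2bk)+(1-bt)n$ therefore satisfies
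\[
\dot V+bV\le2b(1+bt)k\le-2b\dot n.
\]
Hence $Ng(N)\le V(N)\le(e^{-1}+2b)\,n(0)$.
\end{proof}

\end{document}
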